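\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Win}{W^{\mathrm{in}}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Open sets in the pullback attractors of chaotically driven\\ recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The states of a contracting recurrent neural network driven by a dynamical system settle on a continuous image of that system, the pullback attractor. We prove that, for an open and dense set of smooth observations, this image contains an open subset of the state space as soon as the driver produces entropy faster than the network contracts volume. The result holds for every $C^2$ surface diffeomorphism, and in higher dimensions for hyperbolic measures whose stable directions contract faster than the network. The network is analytic, controllable and locally invertible. It may be nonlinear and non-conformal, with any number of neurons and a single input, and only the observation is perturbed. The threshold is exact for the sets of states compatible with a given future of a horseshoe that contracts faster than the network. Below it, all these sets have less than full box-counting dimension. Above it, generically, each is the closure of its interior. As a further consequence, fat solenoidal attractors generically have non-empty interior throughout the volume-expanding range, in every dimension.
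\end{abstract}

\section{Introduction}
A reservoir computer is a recurrent neural network
\begin{equation}\label{eq:rnn}
\mathbf{x}[n+1]=g(\mathbf{u}[n+1],\mathbf{x}[n]),\qquad \mathbf{u}[n]\in\R^{\Nin},\quad \mathbf{x}[n]\in\R^{N},
\end{equation}
of which only a readout is trained \cite{jaeger}. Suppose that $g$ contracts the state and that the inputs are the values of an observation $\omega$ along an orbit of an invertible map $\phi$. The state then becomes a continuous function $H_\omega$ of the state of the driver. For a sufficiently contracting network this function is differentiable \cite{GHO1}. It is conjectured in \cite{HHD} to be typically an embedding, and a version of this is proved for linear networks in \cite{GHO2}. Its image is the union of the fibres of the pullback attractor, and is the set on which the readout has to be learned.

Fadera \cite{fadera} studies the dimension of this set and contrasts two situations. When all sequences with values in an open set are allowed as inputs, a controllability condition makes the attractor contain an open set \cite[Theorem 3.7]{fadera}. When the inputs come from a dynamical system, \cite[Theorem 3.4]{fadera} asserts that the dimension of the attractor is at most that of the driver, and a lower bound is posed as a problem. That upper bound needs an additional hypothesis on the rates, since a slowly contracting filter can raise the dimension of a chaotic signal \cite{KMY,badii}. This leads to the question of when a low-dimensional deterministic signal does what arbitrary inputs do, and drives the network onto every point of an open set.

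We show that this generically happens once the driver has an ergodic measure $\mu$ with
\begin{equation}\label{eq:threshold}
h(\mu)>-\int\log|\det D_2g(\omega,H_\omega)|\,d\mu .
\end{equation}
For surface diffeomorphisms, no other assumption on the dynamics is needed (Theorem \ref{thm:diffeo}). The inequality is the exact threshold in the sense of Theorem \ref{thm:main}. For example, a ring of $95$ $\tanh$ neurons with weight $0.99$, fed a generic small scalar observation of the cat map, has an attractor containing a ball of $\R^{95}$. Interior points give the largest possible lower bound on every notion of dimension, and they do not follow from full dimension or from positive volume.

The closest earlier results are the following. For the skew products $(\xi,x)\mapsto(q\xi,\lambda x+\omega(\xi))$, Tsujii \cite{tsujii} proved generic absolute continuity when $q\lambda>1$. The Sobolev estimates of Avila, Gou\"ezel and Tsujii \cite{AGT} give interior points under a stronger inequality, and Tsujii's method is adapted to higher-dimensional linear fibres in \cite{GPU}. Feng and Feng \cite{FF} obtain interior points for typical self-affine sets, again under a condition stronger than volume expansion. Robust covering properties of the kind we construct are known as blenders \cite{BD}, and they are used in \cite{DGGJ} to compute dimensions of invariant graphs. Moreira and Silva \cite{MS} create blenders at the natural threshold when there is one weak stable direction and the whole diffeomorphism may be perturbed. We know of no earlier result that reaches the volume threshold for general nonlinear fibres of higher dimension.

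Like \cite{MS}, we follow the plan of Moreira and Yoccoz \cite{MY}: first produce a set of large measure, then cover a ball by independent random perturbations and a union bound. The first part usually rests on a projection or transversality theorem, which is difficult to obtain for nonlinear non-conformal maps. We avoid it by writing labels into the symbolic orbit of the driver, so that each perturbation acts only once in a long cycle. Over one cycle, a fixed smooth observation then has some of the independence that is assumed in the random models of \cite{JPS,DSSS}, and overlaps can be estimated with Jacobian determinants alone.

Section \ref{sec:back} introduces the drivers and the networks. Section \ref{sec:main} states the main theorems and proves first the upper bound and then the existence of interior points. Section \ref{sec:ex} treats echo state networks and solenoidal attractors, and Section \ref{sec:disc} discusses what remains open.

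\section{Background}\label{sec:back}
\subsection{Notation}
Norms are Euclidean, $B(x,R)$ is a closed ball, $\vol$ is Lebesgue measure and $\dim_B$ is upper box-counting dimension. The driver $\phi$ is a $C^1$ map of a compact smooth Riemannian manifold $M$, with Lipschitz constant $C_\phi\ge2$. We write $h(\mu)$ for metric entropy and $h_{\rm top}$ for topological entropy. We fix $r\in\{1,2,\dots,\infty\}$ and let $\cO=C^r(M,\R^{\Nin})$ be the space of observations.

\subsection{The space of input sequences}
\begin{definition}
A \emph{horseshoe with stable rate} $\alpha>0$ consists of an irreducible two-sided topological Markov chain $\Sigma$ of positive entropy on a finite alphabet, with left shift $\theta$, and a map $\pi:\Sigma\to M$ with $\pi\theta=\phi\pi$, such that for some $C>0$ and $\beta\in(0,1)$:
\begin{enumerate}[label=\normalfont\textbf{H\arabic*}]
\item\label{H1} $\dist(\pi p,\pi q)\le C(e^{-\alpha i}+\beta^j)$ if $p$ and $q$ agree on $[-i,j]$, where $0\le i,j\le\infty$;
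\item\label{H2} $\dist(\pi p,\pi q)\ge 1/C$ if $p_0\ne q_0$.
\end{enumerate}
\end{definition}
The corresponding inputs are $\mathbf u[n+1]=\omega(\pi\theta^np)$ with $p\in\Sigma$. By \ref{H2},
\begin{equation}\label{eq:sep}
j\ge0,\ p_j\ne q_j\quad\Longrightarrow\quad\dist(\pi p,\pi q)\ge C^{-1}C_\phi^{-j}.
\end{equation}
An infinite, transitive, totally disconnected, locally maximal hyperbolic set with $\|D\phi^n|_{E^s}\|\le Ce^{-\alpha n}$ is a horseshoe in this sense, through a fine Markov partition \cite{KH}. We call such a set a hyperbolic horseshoe. We use Katok's approximation theorem in the following form.

\begin{theorem}[Katok \cite{katok}; see \cite{ACW} for this version]\label{thm:katok}
Let $\phi$ be a $C^2$ diffeomorphism and $\mu$ an ergodic measure with positive entropy and no zero Lyapunov exponent. Suppose that its negative exponents are less than $-\alpha<0$. Then there are hyperbolic horseshoes with stable rate $\alpha$ which lie in any given neighbourhood of the support of $\mu$, have topological entropy greater than $h(\mu)-\varepsilon$ for any given $\varepsilon>0$, and have all their invariant measures in any given weak$^*$ neighbourhood of $\mu$.
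\end{theorem}

\subsection{Dynamics of the network and its pullback attractor}
Throughout, $g:\R^{\Nin}\times\R^N\to\R^N$ is real analytic and satisfies the following conditions.
\begin{enumerate}[label=\normalfont\textbf{G\arabic*}]
\item\label{G1} $\|D_2g\|\le\kappa<1$ everywhere.
\item\label{G2} For some finite block of inputs, the derivative of the final state with respect to the inputs has rank $N$ when the initial state is the fixed point of the block.
\item\label{G3} $\det D_2g\ne0$ everywhere.
\end{enumerate}
The first two are the contraction and controllability conditions of \cite[Theorem 3.7]{fadera}.

By the contraction principle there is a unique continuous $H_\omega:\Sigma\to\R^N$ with
\[
H_\omega(\theta p)=g(\omega(\pi p),H_\omega(p)),
\]
and it depends continuously on $\omega$. The fibres of the pullback attractor are the points $H_\omega(p)$. As in \cite{fadera}, we also call their union $H_\omega(\Sigma)$ the pullback attractor. Put
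\[
\cH_\omega(p,i)=\{H_\omega(q):q\in\Sigma\text{ agrees with }p\text{ on }[-i,\infty)\}.
\]
We call $\cH_\omega(p,0)$ a \emph{slice}. It consists of the states compatible with one symbolic future of the driver. For a hyperbolic horseshoe it is the image of a local stable set.

Let $A_\omega(p)=D_2g(\omega(\pi p),H_\omega(p))$ and $A^\ell_\omega(p)=A_\omega(\theta^{\ell-1}p)\cdots A_\omega(p)$. For an ergodic measure $\mu$ define
\[
\chi(\mu,\omega)=-\int\log|\det A_\omega|\,d\mu,\qquad
\chi^*(\mu,\omega)=\inf_{\ell\ge1}\frac1\ell\int\log\|(A^\ell_\omega)^{-1}\|\,d\mu .
\]
Thus $-\chi$ is the sum of the conditional Lyapunov exponents, $-\chi^*$ is the least of them, and $0<\chi^*\le\chi$. As functions of $(\mu,\omega)$, $\chi$ is continuous and $\chi^*$ is upper semicontinuous. By the variational principle,
\[
P(\omega)=\sup_{\mu\text{ ergodic}}\big(h(\mu)-\chi(\mu,\omega)\big)
\]
is the topological pressure of $\log|\det A_\omega|$. We call $\omega$ \emph{dominated} if $\|A_\omega^\ell(p)^{-1}\|<e^{\alpha\ell}$ for some $\ell$ and all $p$. This is an open condition, and it implies $\chi^*(\mu,\omega)<\alpha$ for every $\mu$.

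If $\phi$ is a diffeomorphism, we define $H_\omega$, $\chi$, $\chi^*$ and $P$ in the same way on any compact invariant set $\Lambda\subset M$.

\subsection{Correcting a pseudo-orbit}
We will repeatedly move the starting point of an orbit so that it ends exactly at a prescribed point.

\begin{lemma}\label{lem:pseudo}
Let $f_0,\dots,f_{n-1}$ be $C^1$ maps of $\R^N$, let $x_0,\dots,x_n\in\R^N$ and $\sigma_i\in(0,1]$, and put
\[
\Delta=\sum_{i=0}^{n-1}\frac{\|f_i(x_i)-x_{i+1}\|}{\sigma_0\cdots\sigma_i}.
\]
If the singular values of $Df_i$ are at least $\sigma_i$ on $B(x_i,\Delta)$ for every $i$, then $x_n\in f_{n-1}\circ\dots\circ f_0(B(x_0,\Delta))$.
\end{lemma}
\begin{proof}
Let $\Delta_0=\Delta$ and $\Delta_{i+1}=\sigma_i\Delta_i-\|f_i(x_i)-x_{i+1}\|$. These numbers decrease to $\Delta_n=0$. Lifting straight segments through $f_i$ gives
$f_i(B(x_i,\Delta_i))\supset B(f_i(x_i),\sigma_i\Delta_i)\supset B(x_{i+1},\Delta_{i+1})$.
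\end{proof}
We call the numerators in $\Delta$ the \emph{jumps}.

\section{Dimension and interior of the pullback attractor}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $(\Sigma,\pi)$ be a horseshoe with stable rate $\alpha$, and let $\omega_0\in\cO$.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $\omega_0$ is dominated and $P(\omega_0)<0$, then every slice has upper box-counting dimension at most $N+P(\omega_0)/\alpha<N$. Moreover,
\begin{equation}\label{eq:whole}
\dim_BH_{\omega_0}(\Sigma)\le N+\frac{P(\omega_0)}\alpha+\frac{h_{\rm top}(\Sigma)}{\log(1/\beta)} .
\end{equation}
\item Suppose that some ergodic $\mu$ satisfies $h(\mu)>\chi(\mu,\omega_0)$ and $\alpha>\chi^*(\mu,\omega_0)$. This holds in particular if $\omega_0$ is dominated and $P(\omega_0)>0$. Then every $C^r$ neighbourhood of $\omega_0$ contains an observation $\omega_1$ such that, for all $\omega$ sufficiently $C^1$-close to $\omega_1$, every slice is the closure of its interior in $\R^N$. The same is then true of $H_\omega(\Sigma)$.
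\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:diffeo}
Let $\phi$ be a $C^2$ diffeomorphism and $\Lambda$ a compact locally maximal invariant set, for instance $M$ or an attractor with a trapping region. Let $\cO_+$ be the set of $\omega\in\cO$ for which $\Lambda$ carries an ergodic measure $\mu$ without zero exponents, with $h(\mu)>\chi(\mu,\omega)$, and with all its negative exponents less than $-\chi^*(\mu,\omega)$.

Then $\cO_+$ is open, and $H_\omega(\Lambda)$ has non-empty interior in $\R^N$ for all $\omega$ in an open and dense subset of $\cO_+$. If $\dim M=2$, then $\cO_+=\{\omega:P(\omega)>0\}$.
\end{theorem}

\subsection{Upper bound below the threshold}
\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Write $H=H_{\omega_0}$ and $P=P(\omega_0)$. Choose $\ell$, $\sigma\in(e^{-\alpha\ell},1)$ and $\varepsilon>0$ such that, for every $q$, the $\ell$-step map of the network along $q$ has singular values at least $\sigma$ on $B(H(q),2\varepsilon)$. Fix a slice. Divide its sequences into classes according to their symbols on $[-(n+n_0)\ell,0)$, and choose a representative $q'$ of each class.

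Let $q$ be in the class of $q'$. By \ref{H1}, the points $x_i=H(\theta^{(i-n)\ell}q)$, $0\le i\le n$, form a pseudo-orbit of the $\ell$-step maps along $q'$, with jumps $O(e^{-\alpha\ell(n_0+i)})$. Replace $x_n$ by any $y\in B(H(q),\varepsilon\sigma^n/2)$. If $n_0$ is large, independently of $n$, then $\Delta\le\varepsilon$ and each $x_i$ with $i<n$ is within $\varepsilon$ of $H(\theta^{(i-n)\ell}q')$. By Lemma \ref{lem:pseudo}, $y$ lies in the image of $B(H(\theta^{-n\ell}q'),2\varepsilon)$ under the $n\ell$-step map along $q'$.

Orbits starting in this ball converge exponentially, so the image has volume $O(|\det A^{n\ell}_{\omega_0}(\theta^{-n\ell}q')|)$. Summing over the classes, the $\varepsilon\sigma^n/2$-neighbourhood of the slice has volume at most
\[
e^{n\ell(P+o(1))}\le(\sigma^n)^{-P/\alpha+o(1)} .
\]
Hence the slice is covered by $R^{-N-P/\alpha-o(1)}$ balls of radius $R$ as $R\to0$, uniformly over slices. Finally, \ref{H1} shows that $H(\Sigma)$ lies within $O(\beta^j)$ of a union of $e^{j(h_{\rm top}(\Sigma)+o(1))}$ slices, one for each word on $[0,j]$. This gives \eqref{eq:whole}.
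\end{proof}

\subsection{Reduction to a controllable system over a full shift}
From now on we assume the hypothesis of Theorem \ref{thm:main}(b), which is open in $\omega_0$. By \ref{G1} there are balls $X_0=B(0,R_0)$ and $X=B(0,R_0+3)$ with $g(u,X)\subset X_0$ whenever $\|u\|\le\sup\|\omega_0\|+2$. All inputs below are in this range. In particular, Lemma \ref{lem:pseudo} only involves points of $X$ when the pseudo-orbit stays within distance $2$ of $X_0$ and $\Delta\le1$.

\begin{lemma}\label{lem:red}
After an arbitrarily $C^r$-small change of $\omega_0$, there are an integer $L$, a set $\cA$ of freely concatenable words of length $L$, and linear maps $\Gamma_0,\dots,\Gamma_{L-1}:\R^N\to\R^{\Nin}$ with the following properties. Regard $\cA^\Z$ as a subset of $\Sigma$. The sets $\Lambda_j=\pi(\theta^j\cA^\Z)$, $0\le j<L$, are pairwise disjoint. If $\Gamma_j\ne0$, all words of $\cA$ have the same first $j$ symbols.

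For $p\in\cA^\Z$, let $G_p(t,x)$ be the state reached from $x$ under the $L$ inputs $\omega_0(\pi\theta^jp)+\Gamma_jt$. There are positive constants $t_0,c,C,J_0,\delta$ and $0<\gamma<\sigma$ such that, on $B(0,t_0)\times X$:
\begin{enumerate}[label=\normalfont\textbf{M\arabic*}]
\item\label{M1} the singular values of $D_xG_p$ lie in $[2\sigma,\kappa]$, $|\det D_xG_p|\ge J_0$, and $(\#\cA-2)J_0\ge e^{2\delta}$;
\item\label{M2} $\|G_p-G_q\|_{C^1}\le C(\gamma^i+\beta^j)$ if $p$ and $q$, as sequences over $\cA$, agree on $[-i,j]$;
\item\label{M3} $c\|t-t'\|\le\|G_p(t,x)-G_p(t',x)\|\le C\|t-t'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A controllable periodic orbit.} Choose a periodic point $p^\circ\in\Sigma$ whose least period $d$ is a multiple of the length of the block in \ref{G2}. For a block $u$ of $d$ inputs, let $\mathsf D(u)$ be the derivative of the final state with respect to the inputs, evaluated at the fixed point of the block. The function $\det(\mathsf D\mathsf D^T)$ is analytic in $u$. It is non-zero when $u$ repeats the block of \ref{G2}, so it is non-zero on a dense set.

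The $d$ points $\pi\theta^jp^\circ$ are distinct by \eqref{eq:sep}. A small smooth change of $\omega_0$ therefore makes $\mathsf D$ surjective for the block $(\omega_0(\pi\theta^jp^\circ))_{0\le j<d}$. Let $(\Gamma'_0,\dots,\Gamma'_{d-1})$ be a right inverse.

\emph{The words.} Put $h=h(\mu)$, $\chi=\chi(\mu,\omega_0)$, $\psi_1=\log|\det A_{\omega_0}|$ and $\psi_2=\ell^{-1}\log\|(A^\ell_{\omega_0})^{-1}\|$. Choose $\ell$ and $\varepsilon>0$ so that $h-\chi>4\varepsilon$ and $\int\psi_2\,d\mu<\alpha-4\varepsilon$.

Call a word a \emph{run} if it occurs in $p^\circ$. As $h>0$, the measure $\mu$ gives no mass to the orbit of $p^\circ$. Let $\varepsilon'>0$ be small and $L'$ large. The ergodic and Shannon--McMillan--Breiman theorems give at least $e^{(h-\varepsilon')L'}$ words of length $L'$ which contain no run of length at least $\varepsilon'L'$, and on whose cylinders the $L'$-step averages of $\psi_1,\psi_2$ are within $\varepsilon'$ of their integrals. We call them cores.

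Let $\nu=\lceil2\varepsilon'L'\rceil$. From each core form a word consisting of the prefix $p^\circ_0\cdots p^\circ_{2\nu d-1}$, a connecting word, the core, and a connecting word that can be followed by the prefix. The connecting words have bounded length. At the cost of a factor $O(L')$ in cardinality, we may assume that they, and the length of the longest initial run, are the same in all our words. This defines $\cA$ and $L$. If $\varepsilon'$ is small and $L'$ is large, then $\#\cA\ge e^{(h-\varepsilon)L}$, and the $L$-step averages of $\psi_1,\psi_2$ on $\cA^\Z$ are within $\varepsilon$ of their integrals.

In a concatenation, a run of length at least $2\nu d$ overlaps a prefix in at least $d$ symbols, and so is in phase with it. If the run cannot be extended to the right, it ends where the longest initial run of that word ends. These ends occur in every word and occupy one residue class modulo $L$. Thus every right tail of a concatenation determines the positions of the word boundaries. By \eqref{eq:sep}, the $\Lambda_j$ are disjoint.

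\emph{The maps.} Put $\Gamma_{\nu d+j}=\Gamma'_j$ for $0\le j<d$, and let the other $\Gamma_j$ vanish. Orbits from $X$ approach $H_{\omega_0}(\theta^jp)$ exponentially fast. Hence, at $t=0$,
\[
\log|\det D_xG_p|=\sum_{j=0}^{L-1}\psi_1(\theta^jp)+O(1),\qquad
\log\|(D_xG_p)^{-1}\|\le\sum_{j=0}^{L-1}\psi_2(\theta^jp)+O(1),
\]
with errors independent of $L$. For the second estimate, split the product into factors of length $\ell$ and average over the $\ell$ possible offsets. For large $L$ and small $t_0$ this gives \ref{M1}, with $J_0=e^{-(\chi+2\varepsilon)L}$ and $\sigma=e^{-(\alpha-\varepsilon)L}$. Property \ref{M2} follows from \ref{H1}, with $\gamma=e^{-\alpha L}$.

As $\nu\to\infty$, the state at time $\nu d$ and the next $d$ inputs tend to those of the periodic solution, uniformly in $p$ and $x$. So $D_tG_p(0,x)$ is the product of the derivative of the remaining steps, which is invertible by \ref{G3}, and a matrix close to the identity. Compactness gives \ref{M3} after decreasing $t_0$.
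\end{proof}

\subsection{A covering property}
In this subsection time is counted in words of $\cA$, which we now call letters, and $\Theta=\theta^L$. We single out two letters $\zero,\one\in\cA$. The parameter $t$ of $G_p$ is called a \emph{kick}.

\begin{proposition}\label{prop:cover}
For every $Q>1$ there are integers $k,D\ge1$ such that, for all large $m$, there exist
\begin{itemize}
\item a set of words of a common length $T=O(m)$, called cycles;
\item a point $y_*\in X_0$ and a radius $R$ with $e^{-O(m)}\le R\le e^{-m}$;
\item functions $\hat t_1,\dots,\hat t_{k+1}:\cA^\Z\to\R^N$, where $\hat t_i$ depends only on the letters in $[0,2m_i)$ and $\|\hat t_i\|\le Q^{-m_i}$, with $m_1=\dots=m_k=m$ and $m_{k+1}=Dm$,
\end{itemize}
with the following property. Let $\hat t=\sum_i\hat t_i$ and $n=m^2$, and let $F_p^{i,j}$ be the composition of the maps $G_{\Theta^lp}(\hat t(\Theta^lp),\cdot)$ for $i\le l<j$. Suppose that $p$ equals $\zero$ before time $T$, and continues with finitely many cycles (possibly none) followed by $\zero$s. Then
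\begin{equation}\label{eq:cover}
F_p^{T,T+n}\big(B(y_*,4R)\big)\subset\bigcup_qF_q^{0,T+n}\big(B(y_*,2R)\big),
\end{equation}
where $q$ ranges over the sequences obtained from $p$ by writing a cycle in $[0,T)$.
\end{proposition}

The first $k$ kicks will prevent the images of a ball from piling up. The last kick will then have many independent chances to cover each point.

\begin{proof}
The constants implicit in $O$, $\lesssim$ and $\asymp$ may depend on $Q$, $D$ and $k$, but not on $m$. We begin with three estimates.

First, by \ref{M1} there is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:inj}
\sigma\|x-x'\|\le\|G_p(t,x)-G_p(t,x')\|\le\|x-x'\|\qquad\text{if }x,x'\in X,\ \|x-x'\|\le\varepsilon_0 .
\end{equation}
Every composition of these maps is therefore injective on subsets of $X$ of diameter at most $\varepsilon_0$.

Second, for a word $w$ let $J(w)\ge J_0^{|w|}$ be the infimum of the absolute Jacobian determinant of the unkicked composition along $w$, over all starting points in $X$ and all extensions of $w$. By contraction and \ref{M2}, two such orbits are within $O(b^i+b^{|w|-i})$ of each other at time $i$, for some $b<1$. The second derivatives of $G_p$ are bounded. So every such Jacobian is $\asymp J(w)$, uniformly in $w$.

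Third, let $E\subset X$ be compact with diameter at most $\varepsilon_0$, let $z\in\R^N$, and let $t$ be uniformly distributed in $B(0,\rho)$, where $\rho\le t_0$. If $G_p(t,x)=G_p(t',x')=z$ with $x,x'\in E$, then $\|t-t'\|\asymp\|x-x'\|$ by \ref{M3} and \eqref{eq:inj}. Hence
\begin{equation}\label{eq:upper}
\mathbb P\big(z\in G_p(t,E)\big)\lesssim\rho^{-N}\vol E .
\end{equation}
Also, $G_p(B(0,\rho),x)\supset B(G_p(0,x),c\rho)$ by \ref{M3}. Therefore
\begin{equation}\label{eq:lower}
\mathbb P\big(z\in G_p(t,E)\big)\gtrsim\rho^{-N}\vol E\qquad\text{if }\|z-G_p(0,x)\|\le c\rho\text{ for all }x\in E .
\end{equation}

\medskip\noindent\emph{Step 1: constants and cycles.} Choose $D$ with $\delta D\ge1+\log(Q^N/J_0)$, and put
\[
m'=Dm,\qquad\rho=Q^{-m},\qquad\rho'=Q^{-m'},\qquad R=e^{-m}\rho'\sigma^{m'+K}.
\]
Here $K$, and then $K'$, are fixed integer multiples of $m$ chosen so that
\begin{equation}\label{eq:K}
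\gamma^K\le e^{-m}R,\qquad\max(\beta,\kappa)^{K'}\le e^{-m}R .
\end{equation}
The first choice is possible because $\gamma<\sigma$. Put $v=R^NJ(\zero^{K'})$. None of these quantities involves $k$, so we can now fix $k$ with $ve^{\delta km}\ge1$ for all $m$.

Sort the words of length $m$ over $\cA\setminus\{\zero,\one\}$ by the dyadic size of their Jacobian. There are $O(m)$ classes. The largest is a set $S$ on which $J\le J(a)\le2J$, for some $J\in[J_0^m,1]$. Define $S'$ and $J'$ in the same way for length $m'$. By \ref{M1}, for large $m$,
\[
\lambda:=J\,\#S\ge e^{\delta m},\qquad\lambda':=J'\,\#S'\ge e^{\delta m'} .
\]
The cycles are the words
\[
w(a)=\zero^{K'}\;(\zero\one a_1)\,(\zero\one^2a_2)\cdots(\zero\one^{k+1}a_{k+1})\;\zero^K,\qquad a=(a_1,\dots,a_{k+1})\in S^k\times S'.
\]
The bracketed pieces are called segments. We will choose tables $t_i:S\to B(0,\rho)$ for $i\le k$, and $t_{k+1}:S'\to B(0,\rho')$. We set $\hat t_i(p)=t_i(a_i)$ if $p_0p_1\cdots$ begins with $\zero\one^ia_i$ for some $a_i$ in the domain of $t_i$, and $\hat t_i(p)=0$ otherwise. In a concatenation of cycles and $\zero$s, kicks then occur only at the first letters of segments.

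Place a cycle in $[0,T)$. By the first two estimates, a ball of radius $\asymp R$ at time $0$, centred in $X_0$, has an image of volume
\begin{equation}\label{eq:vol}
\asymp vJ^{i-1}\qquad\text{at the start of segment }i,\quad1\le i\le k+1,
\end{equation}
whatever the values of the kicks.

\medskip\noindent\emph{Step 2: targets and nets.} A \emph{target} $\tau$ consists of a one-sided sequence $\eta$ over $\cA$, kicks $s_0,\dots,s_{n-1}\in B(0,t_0)$, and a point $y\in X_0$. Given $a$ and $\mathbf t\in B(0,t_0)^{k+1}$, consider the sequence which is $\zero$ at negative times, $w(a)$ on $[0,T)$, and $\eta$ afterwards. Run the maps $G$ along it, with kick $\mathbf t_i$ at the start of segment $i$, kick $s_l$ at time $T+l$, and no other kicks. We say that $(a,\mathbf t)$ \emph{hits $\tau$ from} a ball if some orbit starting in the ball at time $0$ is at $y$ at time $T+n$.

The later kicks $s_l$ will eventually come from the same tables as $\mathbf t$. By proving our estimates for all their values, we avoid any dependence between the two.

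Keep $a$ fixed. Suppose that we change $\eta$ only after its first $m^3$ letters, and move $y$, the kicks and the centre $x_0\in X_0$ of the ball by at most $e^{-m^3}$. We call the old and new data \emph{close}. A hitting orbit, ended at the new point $y$, is a pseudo-orbit of the new maps with jumps $O(e^{-m^3}+\beta^{m^3-m^2})$, whereas $\sigma^{-T-n}=e^{O(m^2)}$. By Lemma \ref{lem:pseudo}, a hit from a ball of radius $O(R)$ persists if the radius is increased by $R$.

The data contain $O(m^2)$ bounded real parameters and $O(m^3)$ relevant letters. So any family of data has a \emph{net}: a subfamily of size $e^{O(m^5)}$ such that each member of the family is close to a member of the subfamily.

\medskip\noindent\emph{Step 3: the first $k$ tables bound the multiplicity.} We construct $t_1,\dots,t_k$ and numbers $M_0,\dots,M_k$ with the following property.
\begin{quote}
$(\ast_j)$\quad For every $x_0\in X_0$, every target and every choice of $(a_i,\mathbf t_i)_{i>j}$, at most $M_j$ tuples $(a_1,\dots,a_j)$, with $\mathbf t_i=t_i(a_i)$ for $i\le j$, give a hit from $B(x_0,(k+1-j)R)$.
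\end{quote}
This holds for $j=0$ with $M_0=1$. Assume $(\ast_{j-1})$, and choose the values $t_j(a_j)$, $a_j\in S$, independently and uniformly in $B(0,\rho)$. Fix the data in $(\ast_j)$. Let $Z(a_j)$ be the number of tuples $(a_1,\dots,a_{j-1})$ which, with $a_j$, give a hit from the larger ball $B(x_0,(k+2-j)R)$. The variables $Z(a_j)$ are independent and lie in $[0,M_{j-1}]$.

Fix a whole tuple. The states which can occur just after the $j$th kick form a set of diameter $O(R+\rho)$. The subsequent composition does not depend on this kick and is injective on that set. So at most one of these states leads to $y$. By \eqref{eq:upper} and \eqref{eq:vol},
\[
\mathbb E\sum_{a_j}Z(a_j)\le C_1(\#S)^j\,vJ^{j-1}\rho^{-N}=\frac{C_1v\lambda^j}{J\rho^N}
\]
for a constant $C_1$. Define $M_j=2C_1v\lambda^j/(J\rho^N)+m^6M_{j-1}$. Since $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ for $0\le Y\le1$, Markov's inequality gives
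\[
\mathbb P\Big(\sum_{a_j}Z(a_j)>M_j\Big)\le e^{-m^6}.
\]
Some choice of $t_j$ therefore respects the bound $M_j$ on a whole net of data. Step 2 then gives $(\ast_j)$.

Fix these tables. As $\lambda\ge m^6$, $v\lambda^k\ge1$ and $J\rho^N\le m^{-6k}$ for large $m$, the recursion yields
\begin{equation}\label{eq:Mk}
M_k\lesssim\frac{v\lambda^k}{J\rho^N}.
\end{equation}

\medskip\noindent\emph{Step 4: choice of $y_*$.} Let $T_1$ be the starting time of the last segment. For each $a$, the \emph{reference maps} are those with $\eta=\zero\zero\cdots$, with the first $k$ kicks given by the tables, and with last kick $0$. Let $x_a$ be the state at time $T_1$ of the reference orbit starting from the origin. Let $E_a\subset X_0$ be the image at time $T$ of $B(x_a,c\rho'/2)$. Then
\[
\vol E_a\gtrsim(\rho')^NJ'J(\zero^K).
\]

Let $f$ be the unkicked map of the constant sequence $\zero$. From time $T-K+K_0$ on, a reference orbit is a pseudo-orbit of $f$ whose $i$th jump is at most $C\gamma^{K_0+i}$. Since $\gamma<\sigma$, we have $\Delta\le1$ for a suitable constant $K_0$. By Lemma \ref{lem:pseudo}, all the $E_a$ lie in the single set $f^{K-K_0}(X)$, which has volume $\lesssim J(\zero^K)$. By averaging, there is $y_*\in X_0$ such that $\mathcal G=\{a:y_*\in E_a\}$ satisfies
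\begin{equation}\label{eq:good}
\#\mathcal G\gtrsim(\#S)^k\lambda'(\rho')^N .
\end{equation}

\medskip\noindent\emph{Step 5: the last table covers every point.} Call a target \emph{admissible} if $\eta$ begins with $\zero^{K'}$ and $y$ is the end of an orbit which starts in $B(y_*,4R)$ at time $T$ and follows, with the kicks $s_l$, the sequence having only $\zero$s before $\eta$. Choose the values of $t_{k+1}$ independently and uniformly in $B(0,\rho')$. We claim that, for admissible $\tau$ and $a\in\mathcal G$,
\begin{equation}\label{eq:one}
\mathbb P\big(a\text{, with the kicks from the tables, hits }\tau\text{ from }B(y_*,R)\big)\gtrsim vJ^k(\rho')^{-N}.
\end{equation}

Writing $w(a)$ in $[0,T)$ changes no letter from time $T-K$ on. It therefore changes the map at time $T+i$ by at most $C\gamma^{K+i}$. By Lemma \ref{lem:pseudo} and \eqref{eq:K}, the new maps carry some $z_1\in B(y_*,5R)$ at time $T$ to $y$.

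Next take a reference orbit from $B(x_a,c\rho'/2)$ at time $T_1$ to $y_*$ at time $T$, and replace its last point by $z_1$. For the maps with future $\eta$ and last kick $0$, it is a pseudo-orbit with jumps $O(\beta^{K'}+R)=O(R)$. As $T-T_1=m'+K+k+2$, we have $\Delta\lesssim e^{-m}\rho'$. So these maps carry some point $x'$ with $\|x'-x_a\|\le c\rho'/2+o(\rho')$ to $z_1$.

Let $E$ be the image at time $T_1$ of $B(y_*,R)$, along $w(a)$ with future $\eta$. By contraction and \ref{M2}, it lies within $O(\kappa^{K'}+\beta^{K'})=o(\rho')$ of $x_a$. Write $G$ for the map at time $T_1$, and put $z=G(0,x')$. Then $\|z-G(0,x)\|\le c\rho'$ for all $x\in E$, and the later maps carry $z$ to $y$. Now \eqref{eq:lower} and \eqref{eq:vol} prove \eqref{eq:one}.

Fix an admissible $\tau$. For $a'\in S'$, let $Z(a')$ count the tuples with $a_{k+1}=a'$ that hit $\tau$ from $B(y_*,R)$. These variables are independent. They are at most $M_k$ by $(\ast_k)$, which holds for every centre and in particular for $y_*$. By \eqref{eq:good} and \eqref{eq:one}, their total expectation is $\gtrsim v\lambda^k\lambda'$. With \eqref{eq:Mk} and the choice of $D$, we obtain
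\[
\sum_{a'}\mathbb P(Z(a')>0)\ge\frac1{M_k}\sum_{a'}\mathbb EZ(a')\gtrsim\lambda'J\rho^N\ge e^m .
\]
So $\tau$ is missed with probability at most $\exp(-c'e^m)$, for a constant $c'>0$. For large $m$, some choice of $t_{k+1}$ gives a hit for every member of a net of admissible targets. By Step 2, every admissible target is then hit from $B(y_*,2R)$.

Finally, let $y$ belong to the left side of \eqref{eq:cover}. Take $\eta=p_Tp_{T+1}\cdots$ and $s_l=\hat t(\Theta^{T+l}p)$. This target is admissible, and the $s_l$ do not change when a cycle is written in $[0,T)$. Hence $y$ belongs to the right side.
\end{proof}

\subsection{Open sets above the threshold}
\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
\emph{Realising the kicks by an observation.} Fix an integer $s$ with $1\le s\le r$. Apply Lemma \ref{lem:red}, and then Proposition \ref{prop:cover} with $Q>C_\phi^{2Ls}$. On $\bigcup_j\Lambda_j$ prescribe
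\[
f_i(\pi\theta^jp)=\Gamma_j\hat t_i(p),\qquad p\in\cA^\Z,\quad0\le j<L .
\]
If two prescribed values differ, then either the points lie in different sets $\Lambda_j$, or their codes in $\Sigma$ differ at a position in $[0,2Lm_i)$. Here we use that the words of $\cA$ share their first $j$ symbols when $\Gamma_j\ne0$. By \eqref{eq:sep}, the points are at distance at least $d_i\asymp C_\phi^{-2Lm_i}$, measured in a fixed embedding of $M$ into Euclidean space. In particular $f_i$ is well defined.

Extend $f_i$ to be constant on the $d_i/3$-neighbourhood of each level set and zero elsewhere, and mollify at scale $d_i/4$. This gives a smooth extension with
\[
\|f_i\|_{C^s}\lesssim(C_\phi^{2Ls}/Q)^{m_i}.
\]
Thus $\omega_1=\omega_0+\sum_{i=1}^{k+1}f_i$ tends to $\omega_0$ in $C^s$ as $m\to\infty$. Its $L$-step map along $p\in\cA^\Z$ is exactly $G_p(\hat t(p),\cdot)$. We call these the \emph{model maps}. As $s$ was arbitrary, it remains to prove the conclusion near $\omega_1$ for large $m$.

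\medskip\noindent\emph{Comparing with a nearby observation.} We show that every $\cH_\omega(p,i)$ has non-empty interior. This suffices, since these sets shrink to $H_\omega(p)$ as $i\to\infty$ and lie in the slice of $p$.

Let $n'\ge n$ and $n''$ be large integers. Let $q^0\in\Sigma$ have the letter $\zero\in\cA$ at all times before $n'+n''$, followed by a connecting word and then by the symbols $p_{-i}p_{-i+1}\cdots$. The symbol $p_0$ is at a position $Ln'+L_1$, where $L_1$ does not depend on $n'$. We will obtain $q^{j+1}$ from $q^j$ by writing a cycle in $[-(j+1)T,-jT)$. Let $\bar q^j\in\cA^\Z$ agree with $q^j$ at negative times and equal $\zero$ otherwise.

Let $\Psi_j$ be the map of the network with observation $\omega$ along $q^j$, from position $-jTL$ to position $Ln'+L_1$. It consists of $L$-step maps at the times $-jT\le l<n'$, which we call the \emph{true maps}, and a final map of $L_1$ steps. We use three facts.
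\begin{enumerate}[label=(\roman*)]
\item Given $\varepsilon_1\in(0,\sigma)$, the true maps are within $\varepsilon_1$ in $C^1(X)$ of the model maps along $\bar q^j$, provided that $n''$ is large and $\omega$ is close to $\omega_1$. These requirements do not depend on $p,i,j$ or $n'$. The true maps then have singular values at least $\sigma$.
\item The true maps along $q^j$ and $q^{j+1}$ at a time $l\ge-jT$ differ by at most $C_2\gamma^{l+jT}$. This follows from \ref{H1}. The constant $C_2$ does not depend on $m$, as we may assume $\|\omega-\omega_0\|_{C^1}\le1$.
\item The final maps along $q^j$ and $q^{j+1}$ differ by at most $C_3\gamma^{n'+jT}$, and have singular values at least $\sigma_3>0$ on $X$. The constants $C_3,\sigma_3$ depend on $L_1$ but not on $j$ or $n'$.
\end{enumerate}
Put
\[
\Delta_*=(T+n)\sigma^{-T-n}\varepsilon_1+C_2\sigma^{-T-1}\sum_{l\ge n}(\gamma/\sigma)^l+C_3\sigma_3^{-1}\sigma^{-T}(\gamma/\sigma)^{n'} .
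\]
Since $n=m^2$, $T=O(m)$ and $R\ge e^{-O(m)}$, the middle term is at most $R/3$ for large $m$. Fix such an $m$. Choose $\varepsilon_1$ so that the first term is at most $R/3$. This determines $n''$ and a $C^1$ neighbourhood of $\omega_1$. Given $p$ and $i$, choose $n'$ so that the last term is at most $R/3$. Then $\Delta_*\le R$.

\medskip\noindent\emph{Constructing a past for every point.} Let $y\in\Psi_0(B(y_*,3R))$. This set has non-empty interior by \ref{G3}. We construct $q^j$ and $x_j\in B(y_*,3R)$ with $\Psi_j(x_j)=y$ by induction.

Given $q^j$ and $x_j$, let $y'$ be the state of this orbit at time $-jT+n$. By (i) and Lemma \ref{lem:pseudo},
\[
y'\in F_{\bar q^j}^{-jT,-jT+n}\big(B(y_*,4R)\big).
\]
By \eqref{eq:cover}, shifted in time, we can choose the next cycle so that a model orbit along $\bar q^{j+1}$ goes from $B(y_*,2R)$ at time $-(j+1)T$ to $y'$. Continue it by the old orbit from $y'$ to $y$. By (i)--(iii), the result is a pseudo-orbit of the factors of $\Psi_{j+1}$ with $\Delta\le\Delta_*\le R$. Lemma \ref{lem:pseudo} gives $x_{j+1}\in B(y_*,3R)$ with $\Psi_{j+1}(x_{j+1})=y$.

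The sequences $q^j$ converge to some $q\in\Sigma$. The map $\Psi_j$ sends $H_\omega(\theta^{-jTL}q^j)\in X$ to $H_\omega(\theta^{Ln'+L_1}q^j)$, and its Lipschitz constant tends to zero. By continuity, $y=H_\omega(\theta^{Ln'+L_1}q)$. The sequence $\theta^{Ln'+L_1}q$ agrees with $p$ on $[-i,\infty)$. Hence
\begin{equation}\label{eq:final}
\Psi_0\big(B(y_*,3R)\big)\subset\cH_\omega(p,i),
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diffeo}]
The set $\cO_+$ is open because $\chi$ is continuous and $\chi^*$ is upper semicontinuous. Let $\omega_0\in\cO_+$, with corresponding measure $\mu$. Choose $\alpha>\chi^*(\mu,\omega_0)$ such that the negative exponents of $\mu$ are less than $-\alpha$. By Theorem \ref{thm:katok} and the same continuity properties, there is a hyperbolic horseshoe with stable rate $\alpha$ whose measure of maximal entropy satisfies the hypothesis of Theorem \ref{thm:main}(b). It can be taken inside $\Lambda$ by local maximality. So $\omega_0$ lies in the closure of an open set of observations for which $H_\omega(\Lambda)$ has interior.

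Suppose now that $\dim M=2$ and $P(\omega)>0$, and take an ergodic $\mu$ with $h(\mu)>\chi(\mu,\omega)>0$. Ruelle's inequality \cite{KH}, applied to $\phi$ and $\phi^{-1}$, shows that one exponent is at least $h(\mu)$ and the other is at most $-h(\mu)<-\chi\le-\chi^*$. Hence $\omega\in\cO_+$. The reverse inclusion is immediate.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Echo state networks}
Let $g(u,x)=\tanh(Wx+\Win u)$. Conditions \ref{G1} and \ref{G3} hold when $\|W\|<1$ and $\det W\ne0$. Taking zero inputs, as in \cite{fadera}, shows that \ref{G2} holds when $(W,\Win)$ is \emph{controllable}, that is, when $[\Win\,|\,W\Win\,|\cdots|\,W^{N-1}\Win]$ has rank $N$. Almost every pair is controllable.

\begin{corollary}\label{cor:esn}
Let $\phi$ be a $C^2$ diffeomorphism of a compact surface. Suppose that $(W,\Win)$ is controllable, $\|W\|<1$ and $|\det W|>e^{-h_{\rm top}(\phi)}$. Among the observations with
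\[
\sup_M\|\Win\omega\|^2<(1-\|W\|)^2\big(h_{\rm top}(\phi)+\log|\det W|\big),
\]
an open and dense set gives a pullback attractor with non-empty interior in $\R^N$. For the linear network $g(u,x)=Wx+\Win u$, this holds on an open and dense subset of all of $\cO$.
\end{corollary}
\begin{proof}
On the attractor, the argument $z$ of $\tanh$ satisfies $\|z\|\le\sup\|\Win\omega\|/(1-\|W\|)$. Since $\log\cosh t\le t^2/2$, we have $\log|\det D_2g|\ge\log|\det W|-\|z\|^2$. Thus $P(\omega)>0$. In the linear case $P(\omega)=h_{\rm top}(\phi)+\log|\det W|$ for every $\omega$. Apply Theorem \ref{thm:diffeo}.
\end{proof}

The cat map of the two-torus has entropy $\log\frac{3+\sqrt5}2>0.96$. Let $N=95$, let $W$ be $0.99$ times a cyclic permutation matrix, and let the first column of $\Win$ be a coordinate vector. The pair is controllable and $-\log|\det W|<0.955$, so the corollary applies. If $\Nin=5$, a generic $\omega$ is also an embedding. The inputs are then the orbits of the bi-Lipschitz map $\omega\phi\omega^{-1}$ of a surface, while the attractor has dimension $95$. The bound in \cite[Theorem 3.4]{fadera} therefore fails on an open set of observations.

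The condition on $\det W$ cannot be relaxed for general drivers. Consider a linear network with $0<q|\det W|<1$ for an integer $q\ge2$, and fix $\alpha>\log\|W^{-1}\|$. A sufficiently thin planar horseshoe with $q$ legs has entropy $\log q$, stable rate $\alpha$, and $\beta$ as small as we wish. By \eqref{eq:whole}, its pullback attractor has dimension less than $N$ for every observation.

\subsection{Solenoidal attractors}
\begin{corollary}
Let $q\ge2$ be an integer and let $(W,\Win)$ be controllable, with $W$ of spectral radius less than $1$. Consider the attractor of
\[
(\xi,x)\mapsto\big(q\xi,\;Wx+\Win\omega(\xi)\big)\qquad\text{on }(\R/\Z)\times\R^N .
\]
If $q|\det W|<1$, it has zero volume for every $\omega$. If $q|\det W|>1$, it has non-empty interior for an open and dense set of $\omega\in\cO$.
\end{corollary}
\begin{proof}
Each fibre is covered by $q^n$ sets of volume $O(|\det W|^n)$, which proves the first statement.

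For the second, change coordinates so that $\|W\|<1$. On the full shift of base-$q$ digits let $\pi p=\sum_{j\ge0}p_jq^{-j-1}$ modulo $1$. The attractor is the set of points $(\pi p,H_\omega(p))$, and \ref{H1} holds with every $\alpha$. Forbid $n_0$ consecutive digits $0$ and $n_0$ consecutive digits $q-1$. After recoding, this gives a horseshoe whose entropy tends to $\log q$ as $n_0\to\infty$. So Theorem \ref{thm:main}(b) applies to every $\omega_0$.

The derivation of \eqref{eq:final} uses only \ref{H1} for the part of $q^0$ that follows the letters $\zero$. That part can therefore be any digit sequence. We take $i=0$ and no connecting word, so that $L_1$ and $n'$ can be chosen independently of the sequence. The fibre over each $\xi\in(0,1)$ then contains the image of $B(y_*,3R)$ under an invertible affine map that depends continuously on $\xi$. The union of these images has non-empty interior.
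\end{proof}

\section{Discussion and conclusions}\label{sec:disc}
A low-dimensional driver does not by itself keep the states of a contracting network on a low-dimensional set. Once \eqref{eq:threshold} holds in the setting of Theorem \ref{thm:diffeo}, a generic observation produces an open set of states, just as unconstrained inputs do. This also obstructs embedding. An injective continuous image of a Cantor set has no interior, so $H_\omega$ is not injective for these observations, however many neurons there are. For a surface diffeomorphism, $P(\omega)\le0$ is thus necessary for $H_\omega$ to be injective throughout a neighbourhood of $\omega$. This condition involves only the driver, the observation and the untrained network.

Several questions remain. The threshold is exact for slices in the dominated case, but for a particular driver the unstable directions may help the union of the slices to acquire interior earlier. Sampled flows, such as the Lorenz and R\"ossler systems, have a zero exponent and are not covered by Theorem \ref{thm:diffeo}, although Theorem \ref{thm:main} applies to horseshoes of their return maps. Finally, our genericity is topological. We do not know whether the conclusion holds for almost every choice of weights when the observation is fixed.

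\end{document}
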